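\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\val}{val}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title[Lipschitz extension by shallow neural networks]{Lipschitz Extension by Shallow Neural Networks: Width, Total Variation, and Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

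\begin{abstract}
We prove a Lipschitz extension theorem for ReLU networks with one hidden layer. Any $N$ labelled points in $\R^d$, whatever their position and separation, are interpolated exactly by a network with $C_{d,\delta}N\log^3N$ neurons whose Lipschitz constant on $\R^d$ is at most $1+\delta$ times that of the data. The construction also shows that the least total variation of an exact representation of Lipschitz data, which Liu and Zuazua conjectured to be bounded, has worst-case order exactly $N$ in every fixed dimension.

We then determine the cost of the dimension. For $d\le N$, up to logarithmic factors, $Nd$ neurons are necessary and sufficient for one hidden layer to preserve the Lipschitz constant of every dataset. Such a network has $Nd^2$ parameters, $d$ times the number predicted by the law of robustness for random data. We obtain the corresponding trade-off at every width above $3N$.
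\end{abstract}

\maketitle

\section{Introduction}

A shallow ReLU neural network (NN) with $P$ neurons is a function
\begin{equation}\label{eq:shallow}
f(x)=\sum_{j=1}^P\omega_j\,\sigma(\ip{a_j}{x}+b_j),\qquad \sigma(t)=\max\{t,0\},
\end{equation}
with parameters $\Theta=(\omega_j,a_j,b_j)_{j=1}^P$ in $(\R\times\R^d\times\R)^P$. It \emph{represents} a dataset $(X,Y)=\{(x_i,y_i)\}_{i=1}^N\subset\R^d\times\R$ if $f(x_i)=y_i$ for all $i$. Throughout, $N\ge2$ and the features $x_i$ are distinct. The Lipschitz constant of a representation is at least
\[
\Lip(X,Y)\coloneqq\max_{i\ne j}\frac{|y_i-y_j|}{\|x_i-x_j\|}.
\]
Two classical facts apply to every dataset: some function interpolates it with exactly this constant \cite{McShane}, and some network represents it with $N$ neurons. This article studies how nearly both can be achieved by the same function.

\subsection{Motivation and problems statement}
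Liu and Zuazua \cite{LZ} consider the sparse exact representation problem
\begin{equation}\label{P0}\tag{P$_0$}
\inf\Big\{\sum_{j=1}^P|\omega_j|\ :\ (a_j,b_j)\in\Omega,\ \ f(x_i)=y_i\text{ for }i=1,\dots,N\Big\},
\end{equation}
in which we take $\Omega$ to be the unit ball of $\R^{d+1}$. They show that for every $P\ge N$ its value equals that of its mean-field relaxation, a total variation minimization over measures \cite[Thm.~2.9]{LZ}, and they deduce that $P=N$ is the optimal width. The proof of their generalization bound \cite[Thm.~3.1]{LZ} uses the training error and the Lipschitz constant of the network, and estimates the latter by the path norm:
\begin{equation}\label{eq:path}
\Lip(f)\le\|\Theta\|_{\rm path}\coloneqq\sum_{j=1}^P|\omega_j|\,\|a_j\|.
\end{equation}
In \cite[Sec.~8]{LZ} they conjecture that, for samples of a Lipschitz function, $\val\eqref{P0}$ is bounded independently of $N$. This would give representations that have $N$ neurons and are as stable as the data, up to a constant.

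The conjecture fails already on the line, where the path norm dominates the total variation of $f'$ \cite{Savarese}. That counterexample does not answer the questions behind the conjecture.
\begin{enumerate}
\item[(Q1)] Can about $N$ neurons represent every dataset with a Lipschitz constant close to $\Lip(X,Y)$?
\item[(Q2)] How large can $\val\eqref{P0}$ be for Lipschitz data?
\item[(Q3)] Does a width of about $N$ remain sufficient when $d$ is large?
\end{enumerate}
The difficulty is that a neuron cannot be localized. A neuron introduced to separate two close points bends the network along a whole hyperplane, and an arbitrary dataset may have structure at $N-1$ different length scales.

\subsection{Methodology and main results}
We answer the three questions in turn. Table~\ref{tab} summarizes the bounds.

\medskip
\textit{Extension.} Theorem~\ref{thm:ext} shows that every dataset has a representation with
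\[
P\le C_{d,\delta}\,N\log^3N,\qquad \Lip(f)\le(1+\delta)\Lip(X,Y),\qquad \|\Theta\|_{\rm path}\le C_{d,\delta}\,N\Lip(X,Y).
\]
We first build an infinitely wide interpolant whose mass, summed over all length scales, is of order $N$. We then sparsify it by a form of Carath\'eodory's theorem that keeps the $N$ values exactly and changes the gradient little at every point of $\R^d$.

\medskip
\textit{Total variation and generalization.} Theorem~\ref{thm:value} shows that the worst-case value of \eqref{P0} over normalized Lipschitz data lies between $2(N-2)$ and $Cd^CN$. For some datasets, \eqref{eq:path} therefore loses a factor of order $N$. Corollary~\ref{cor:gen} gives a generalization bound free of this loss. It also shows that shallow NNs approximate Lipschitz functions on any compact set at the rate given by its covering numbers, up to logarithms.

\medskip
\textit{Dimension.} For $d\le N$ and $P\ge3N$, Theorem~\ref{thm:dim} shows that the worst-case loss in the Lipschitz constant is $1+\sqrt{Nd/P}$, up to logarithmic factors. Here $P$ counts neurons, not parameters. The lower bound places no restriction on the weights. Its datasets force different length scales to use different neurons, and we show that many of these groups of neurons must be steep at a common point.

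\begin{table}[h]
\begin{tabular}{|l|c|c|c|}
\hline
 & Neurons & Lipschitz constant & Path norm\\ \hline
Projection on a line (Lemma~\ref{lem:line}) & $2N$ & $\mathcal O(\sqrt d\,N^2)$ & $\mathcal O(\sqrt d\,N^3)$\\ \hline
Theorem~\ref{thm:ext} & $C_{d,\delta}N\log^3N$ & $1+\delta$ & $C_{d,\delta}N$\\ \hline
Proposition~\ref{prop:core} & $3N$ & $Cd^C\log^{3/2}N$ & $Cd^CN$\\ \hline
Theorem~\ref{thm:dim} ($d\le N$, up to logarithms) & $P\ge 3N$ & $1+\sqrt{Nd/P}$ & --\\ \hline
\end{tabular}
\smallskip
\caption{Representations of an arbitrary dataset with $\Lip(X,Y)=1$.}\label{tab}
\end{table}

\subsection{Main contributions}
To our knowledge, Theorem~\ref{thm:ext} is the first result for $d\ge2$ in which one hidden layer of nearly linear width attains a nearly optimal Lipschitz constant on every dataset. The elementary argument that applies to all datasets gives the first row of Table~\ref{tab}. Our width is optimal up to the factor $C_{d,\delta}\log^3N$, and our path norm up to a constant.

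Theorem~\ref{thm:dim} shows that counting parameters does not describe the robustness of shallow NNs on arbitrary data. A network with $3N$ neurons has more than $Nd$ parameters, yet it can be forced to lose a factor of order $\sqrt d/\log d$.

\subsection{Related works}
\textit{Robust interpolation.} For random data on the sphere, Bubeck, Li and Nagaraj \cite{BLN} conjectured that the best Lipschitz constant at width $P$ has order $\sqrt{N/P}$. They observed that $N$ neurons give a bounded constant on the sphere in high dimension, and asked how the answer depends on the dataset. Bubeck and Sellke \cite{BS} proved a lower bound of order $\sqrt{Nd/p}$, up to logarithms, for models with $p$ polynomially bounded parameters. Shmalo \cite{Shmalo} removed the bound on the weights for shallow ReLU networks. We use his observation that the coefficient of a kink is at most twice the Lipschitz constant, and a trace estimate similar to that of \cite{BLN} for the undercomplete case. Interpolants of controlled regularity with several hidden layers are built in \cite{HK,HGK}. Random projections \cite{JL} are used for robust memorization by deep networks in \cite{EYS}.

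\medskip
\textit{Infinitely wide networks.} Sampling from an integral representation is the method of Maurey and Barron \cite{Barron}. The Radon transform is used to describe such representations in \cite{Ongie}, and the Fourier slice computation in Lemma~\ref{lem:ridge} follows \cite{MSX}. Rates for Lipschitz functions on a ball are given in \cite{Bach,YZ,MSX}. They do not yield exact representations at a cost independent of the separation of the points. Rates governed by the Minkowski dimension of the domain are known for deep networks \cite{NI,NL}.

\medskip
\textit{Sparsification.} Algorithm~1 of \cite{LZ} removes neurons while preserving the values on $X$. Discrepancy methods remove neurons with a small uniform error \cite{Matousek,Siegel}. We need both properties. Lemma~\ref{lem:round} is a variant of a rounding theorem of Bansal \cite{Bansal}, and we prove it by a potential argument in the spirit of \cite{PV}.

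\subsection{Organization}
Section~\ref{sec:ext} contains the extension theorem, and Section~\ref{sec:value} its consequences for \eqref{P0} and for generalization. Section~\ref{sec:dim} treats high dimensions. The two longest arguments are deferred to Section~\ref{sec:proof}. Section~\ref{sec:concl} lists open questions.

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $B_r$ for the ball of radius $r$ about $0$, and $|\cdot|$ for Lebesgue measure or cardinality. The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts indicate any further dependence. The average over the unit sphere is $\E_\theta$.

A unit vector $\theta$ and a bounded open interval $I=(s,t)$ define a \emph{ramp} $\rho$ and the indicator $\chi$ of its slab:
\[
\rho(x)=\sigma(\ip\theta x-s)-\sigma(\ip\theta x-t),\qquad \chi(x)=\one_I(\ip\theta x).
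\]
Thus $\nabla\rho=\theta\chi$ outside two hyperplanes. A ramp costs two neurons. A constant costs one neuron and adds nothing to the path norm.

\section{Exact representation with a controlled Lipschitz constant}\label{sec:ext}

\subsection{The extension theorem}

\begin{thm}\label{thm:ext}
Let $d\ge1$ and $\delta\in(0,1]$. Every dataset of $N$ points in $\R^d$ is represented by a network \eqref{eq:shallow} with at most $C_{d,\delta}N\log^3N$ neurons such that
\[
\Lip(f)\le(1+\delta)\Lip(X,Y)\ \text{ on }\R^d,\qquad \|\Theta\|_{\rm path}\le C_{d,\delta}\,N\Lip(X,Y).
\]
\end{thm}

For use in Section~\ref{sec:dim}, we prove a version in which the dependence on the dimension is tracked. Fix an odd dimension $m\ge3$ and two numbers $\gamma\in(0,1]$ and $K\ge1$. We write
\[
u\lesssim v\quad\text{if}\quad u\le H^Cv,\qquad\text{where } H\coloneqq mK^m/\gamma\ge3 .
\]
When $\gamma=K=1$, the hidden factor is polynomial in $m$.

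\begin{prop}\label{prop:core}
Let $P\ge3N$. Every dataset of $N$ points in $\R^m$ with $\Lip(X,Y)=1$ is represented by a network with at most $P$ neurons such that $\|\Theta\|_{\rm path}\lesssim N$ and
\[
\Lip(f)\le(1+2\gamma)\Big(1+\frac{Cm^3}{K}\Big)+H^C\sqrt{\frac{N\log^3P}{P}}.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Constant labels are trivial, so we normalize $\Lip(X,Y)=1$. Embed $\R^d$ in $\R^m$, with $m$ odd and $\max\{d,3\}\le m\le d+2$. Take $\gamma=\delta/10$, and then $K$ so large that the first term in Proposition~\ref{prop:core} is at most $1+\delta/2$. The second term is at most $\delta/2$ for $P=\lceil C_{d,\delta}N\log^3N\rceil$ with $C_{d,\delta}$ large. Restricting the network to $\R^d$ increases none of the three quantities.
\end{proof}

\subsection{A relaxed interpolant}
The proof of Proposition~\ref{prop:core} starts from an interpolant made of a continuum of ramps.

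\begin{prop}\label{prop:relaxed}
Consider $N$ points in $\R^m$ with $\Lip(X,Y)=1$. There exist a function $F\in C^1(\R^m)$, a finite measure space $(\mathcal A,\nu)$ in which each element $\alpha$ carries a ramp $(\theta_\alpha,I_\alpha)$ and a weight $w_\alpha\in[-1,1]$, and a family $\mathcal R$ of at most $N/(100m)$ measurable functions $\zeta\colon\mathcal A\to\{0,1\}$, with the following properties.
\begin{enumerate}
\item $F(x_i)=y_i$ for all $i$, and $\Lip(F)\le(1+2\gamma)(1+Cm^3/K)$.
\item $\nu(\mathcal A)\lesssim N$, and $\nabla F(x)=\int w_\alpha\theta_\alpha\chi_\alpha(x)\,d\nu(\alpha)$ for all $x$.
\item For every $x\in\R^m$ there is $\zeta\in\mathcal R\cup\{0\}$ such that
\[
\int w_\alpha^2\,\big(\chi_\alpha(x)-\zeta(\alpha)\big)^2\,d\nu(\alpha)\lesssim\log^2N .
\]
\end{enumerate}
\end{prop}

\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

\begin{rem}[Role of $\mathcal R$]
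With $\zeta=0$, the integral in (3) governs the variance of the gradient at $x$ when ramps are sampled from $\nu$. It may receive a contribution from each of about $N$ nested scales. Each $\zeta\in\mathcal R$ selects the coarse ramps passing through a reference point. We will preserve their total gradient exactly, at a cost of $m$ linear constraints. Only about $\log N$ scales then contribute to the error.
\end{rem}

\subsection{Sparsification}
We use the standard bound $\Prob_\theta(|\ip\theta u|\le t\|u\|)\le t\sqrt m$, valid for $0\ne u\in\R^m$.

\begin{lem}\label{lem:line}
Any $N$ points in $\R^m$ are interpolated by a constant plus $N-1$ ramps with a common direction and disjoint intervals, whose coefficients are bounded in absolute value by $\sqrt m\,N^2\Lip(X,Y)$.
\end{lem}

\begin{proof}
By a union bound, some $\theta$ satisfies $|\ip\theta{x_i-x_j}|\ge\|x_i-x_j\|/(\sqrt m N^2)$ for all $i,j$. Interpolate linearly between consecutive projections.
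\end{proof}

\begin{lem}\label{lem:round}
Let $\lambda^0\in[0,1]^M$ and $A\in\R^{k\times M}$. Let $\mathcal T$ be a set of $T\ge1$ vectors $\tau\in\R^M$ with $\|\tau\|_{\ell^\infty}\le b$ and $\sum_j\lambda^0_j\tau_j^2\le v$, where $b,v>0$. There is $\lambda\in[0,1]^M$, with at most $10k/9$ coordinates in $(0,1)$, such that $A\lambda=A\lambda^0$ and
\[
|\ip\tau{\lambda-\lambda^0}|\le C\big(\sqrt{v\log 3T}+b\log 3T\big)\qquad\text{for all }\tau\in\mathcal T .
\]
\end{lem}

\begin{proof}
Let $s=\min\{1/(20b),\sqrt{\log(3T)/(20v)}\}$. For $\tau\in\mathcal T\cup(-\mathcal T)$, put
\[
e_\tau(\lambda)=\exp\Big(s\ip\tau{\lambda-\lambda^0}+20s^2\sum_j\tau_j^2\lambda_j(1-\lambda_j)\Big).
\]
Let $\lambda$ minimize $\Phi(\lambda)=\sum_\tau e_\tau(\lambda)+M^{-1}\sum_j\lambda_j(1-\lambda_j)$ over $\{\lambda\in[0,1]^M:A\lambda=A\lambda^0\}$. Then $\Phi(\lambda)\le\Phi(\lambda^0)\le3Te^{20s^2v}$. Hence $s|\ip\tau{\lambda-\lambda^0}|\le\log 3T+20s^2v$, which is the stated estimate.

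Suppose that $n$ coordinates of $\lambda$ lie in $(0,1)$. In these coordinates the Hessian of $\Phi$ is $U-V$, where
\[
U=\sum_\tau e_\tau\,g_\tau g_\tau^{\top},\qquad (g_\tau)_j=s\tau_j+20s^2\tau_j^2(1-2\lambda_j),
\]
and $V$ is diagonal with $V_{jj}=40s^2\sum_\tau e_\tau\tau_j^2+2/M>0$. Since $|(g_\tau)_j|\le2s|\tau_j|$, we have $U_{jj}\le V_{jj}/10$. The positive semidefinite matrix $V^{-1/2}UV^{-1/2}$ therefore has trace at most $n/10$. By minimality, $U-V$ is nonnegative on a subspace of dimension at least $n-k$, so that matrix has at least $n-k$ eigenvalues that are at least $1$. Thus $n-k\le n/10$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
If $P<15$, then $N\le4$ and Lemma~\ref{lem:line} suffices. Assume $P\ge15$, apply Proposition~\ref{prop:relaxed}, and put $\bar\nu=\nu(\mathcal A)$. It is positive because $F$ is not constant.

\medskip
\noindent\textbf{Step 1} (Sampling).
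Draw $\alpha_1,\dots,\alpha_M$ independently from $\nu/\bar\nu$, and abbreviate $w_{\alpha_j}$ to $w_j$, and so on. Consider the classes of functions of $\alpha$, indexed by $x\in\mathbb Q^m$, given either by one coordinate of $w_\alpha\theta_\alpha\chi_\alpha(x)$ or by $w_\alpha^2(\chi_\alpha(x)-\zeta(\alpha))^2$ for one $\zeta\in\mathcal R\cup\{0\}$. There are at most $m+N+1$ classes, all bounded by $1$.

On the sample, a member of a class is determined by the signs of $2M$ affine functions of $x$, which have at most $(4M+1)^m$ patterns. By symmetrization and the maximal inequality for finite classes, the expected uniform deviation of the empirical means in each class is at most $C\sqrt{m\log M/M}$. Put $\varepsilon=1/(\sqrt m N^2P)$. We can thus choose $M$ with $P\le M\le(HP)^C$, and a sample, such that
\[
\widetilde F\coloneqq\frac{\bar\nu}{M}\sum_{j=1}^Mw_j\rho_j\qquad\text{satisfies}\qquad \Lip(F-\widetilde F)\le\varepsilon,
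\]
and such that for each $x\in\mathbb Q^m$ some $\zeta\in\mathcal R\cup\{0\}$ satisfies
\begin{equation}\label{eq:empvar}
\frac{\bar\nu}{M}\sum_{j=1}^Mw_j^2\,(\chi_j(x)-\zeta_j)^2\lesssim\log^2N .
\end{equation}
Rational points suffice for the Lipschitz bound because $\nabla F$ is continuous and $\nabla\widetilde F$ is piecewise constant.

\medskip
\noindent\textbf{Step 2} (Exactness).
Apply Lemma~\ref{lem:line} to the values of $F-\widetilde F$ on $X$. It gives a constant $c_0$ and ramps $\rho_j$, $M<j<M+N$, with coefficients $|c_j'|\le1/P$. Set
\[
(\lambda_j^0,c_j)=\Big(\frac{P}{100M},\frac{100\bar\nu w_j}{P}\Big)\ \text{ for }j\le M,\qquad
(\lambda_j^0,c_j)=\Big(\frac1{100},100c_j'\Big)\ \text{ for }j>M,
\]
and $\zeta_j=0$ for $j>M$. Write $f_\lambda=c_0+\sum_j\lambda_jc_j\rho_j$. Then $f_{\lambda^0}$ interpolates the data and $\Lip(f_{\lambda^0})\le\Lip(F)+2/P$. Also $|c_j|\lesssim N/P$ and $\sum_j\lambda_j^0\le(P+N)/100$.

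\medskip
\noindent\textbf{Step 3} (Rounding).
We apply Lemma~\ref{lem:round}. The quantities to be preserved are the values $f_\lambda(x_i)$, the sum $\sum_j\lambda_j$, and the vectors $\sum_j\lambda_jc_j\zeta_j\theta_j$ for $\zeta\in\mathcal R$. These are at most $1.01N+1$ linear constraints.

The hyperplanes bounding the slabs cut $\R^m$ into at most $(2M+2N)^m$ open cells. In each cell choose a rational point $x$, together with a $\zeta$ satisfying \eqref{eq:empvar}. For each standard basis vector $e$, put in $\mathcal T$ the vector
\[
\tau_j=c_j\ip{\theta_j}{e}\,(\chi_j(x)-\zeta_j).
\]
We may take $b\lesssim N/P$ and, by \eqref{eq:empvar}, $v\lesssim(N/P)\log^2N$. Moreover $\log3T\lesssim\log P$. Because of the constraints, $\ip\tau{\lambda-\lambda^0}$ is the derivative of $f_\lambda-f_{\lambda^0}$ in the direction $e$ on the cell. The resulting $f_\lambda$ therefore interpolates the data, and
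\[
\Lip(f_\lambda-f_{\lambda^0})\lesssim\sqrt{N\log^3P/P}.
\]

\medskip
\noindent\textbf{Step 4} (Size).
At most $(P+N)/100$ coordinates of $\lambda$ equal $1$. The number of neurons is thus at most
\[
1+2\Big(\frac{P+N}{100}+\frac{10}{9}(1.01N+1)\Big)\le0.02P+2.27N+3.3\le P,
\]
since $N\le P/3$ and $P\ge15$. Finally, $\|\Theta\|_{\rm path}\le2\sum_j\lambda_j|c_j|\lesssim N$.
\end{proof}

\section{Total variation and generalization bounds}\label{sec:value}

\subsection{The value of the exact representation problem}
Let $V(N,d)$ be the supremum of $\val\eqref{P0}$, with $P\ge N$, over all datasets of $N$ points in the closed unit ball of $\R^d$ such that $|y_i|\le1$ and $\Lip(X,Y)\le1$.

\begin{thm}\label{thm:value}
For all $d\ge1$ and $N\ge3$, we have $\ 2(N-2)\le V(N,d)\le Cd^CN$.
\end{thm}

\begin{proof}
For the lower bound, place the points on a diameter with spacing $h=2/(N-1)$, and give them the labels $0,h,0,h,\dots$. The divided differences alternate between $1$ and $-1$. Along this diameter the derivative of any representation has total variation at least $2(N-2)$, and at most $\sum_j|\omega_j|\|a_j\|\le\sum_j|\omega_j|$.

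For the upper bound, Proposition~\ref{prop:core} with $\gamma=K=1$ and $m\le d+2$ gives a representation $c_0+\sum_j\omega_j\sigma(\ip{a_j}x+b_j)$ with $\|a_j\|=1$ and $W\coloneqq\sum_j|\omega_j|\le Cd^CN$. Replacing $b_j$ by the nearest point of $[-1,1]$ changes a neuron by a constant on the unit ball. We may thus assume $|b_j|\le1$, and evaluating at $x_1$ gives $|c_0|\le1+2W$. The points $(a_j,b_j)/\sqrt2$ and $(0,1)$ lie in $\Omega$. Hence \eqref{P0} has, at some finite width, a feasible point of cost at most $1+4W$. By \cite[Thm.~2.9]{LZ}, the value is the same at all widths $P\ge N$.
\end{proof}

\begin{rem}[Optimality of Theorem~\ref{thm:ext}]
The alternating labels force at least $N-2$ kinks along the diameter, hence at least $N-2$ neurons. Neither the width nor the path norm in Theorem~\ref{thm:ext} can be $o(N)$. This example is standard. The new part of Theorem~\ref{thm:value} is that no configuration in $\R^d$ is worse by more than a factor depending on $d$.
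\end{rem}

\subsection{Generalization and approximation}
As in \cite{LZ}, let $m_X$ and $m_{X'}$ be the empirical measures of the training features and of a finite testing set $X'$. Let $d_{\rm KR}(m_X,m_{X'})$ be the supremum of $\int u\,d(m_{X'}-m_X)$ over $1$-Lipschitz functions $u$.

\begin{cor}\label{cor:gen}
Let $y_i=g(x_i)$ with $g$ an $L$-Lipschitz function on $\R^d$, and let $f$ be given by Theorem~\ref{thm:ext}. For every testing set $X'$,
\[
\int|f-g|\,dm_{X'}\le(2+\delta)\,L\,d_{\rm KR}(m_X,m_{X'}).
\]
Moreover, if a set $E\subset\R^d$ is covered by $N\ge2$ balls of radius $\varepsilon$, then some $2L$-Lipschitz network with at most $C_dN\log^3N$ neurons satisfies $\sup_E|f-g|\le3L\varepsilon$.
\end{cor}

\begin{proof}
The function $|f-g|$ is $(2+\delta)L$-Lipschitz and vanishes on $X$. For the second claim, take $\delta=1$ and let $X$ consist of the centres of the balls.
\end{proof}

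In particular, if the covering numbers of $E$ are $\mathcal O(\varepsilon^{-s})$, one hidden layer achieves the uniform rate $(P/\log^3P)^{-1/s}$ on $E$. No manifold structure is required.

\section{The cost of the dimension}\label{sec:dim}

\subsection{The trade-off between width and Lipschitz constant}
Define
\[
\Lambda(N,d,P)\coloneqq\sup_{(X,Y)}\ \inf\big\{\Lip(f): f\text{ has $P$ neurons and represents }(X,Y)\big\},
\]
where the supremum runs over datasets of $N$ points in $\R^d$ with $\Lip(X,Y)=1$.

\begin{thm}\label{thm:dim}
Let $N\ge3$, $d\ge1$ and $P\ge3N$. Put $D=\min\{N,d\}$ and $\kappa=1+\sqrt{ND/P}$. Then
\[
\frac{c\,\kappa}{\log2\kappa}\le\Lambda(N,d,P)\le(C\log N)^C\,\kappa .
\]
\end{thm}

Thus $3ND$ neurons lose only a polylogarithmic factor, while a loss of at most $\Lambda$ on every dataset requires $P\ge cND/(\Lambda\log2\Lambda)^2$.

\begin{proof}[Proof of the upper bound]
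The features lie in an affine subspace of dimension at most $D$. Composing with the orthogonal projection onto it, we may assume $X\subset\R^D$. Let $J=\min\{\lfloor P/(3N)\rfloor,D\}$, and let $m$ be the least odd integer above $C\log N$. Let $G_1,\dots,G_J$ be $m\times D$ matrices with independent $\mathcal N(0,4/m)$ entries, and stack them into a matrix $G$.

For $u\ne0$ we have $\Prob(\|G_lu\|<\|u\|)\le e^{-cm}$, and $\|G\|\le C(\sqrt J+\sqrt D)$ with probability at least $3/4$ \cite{Vershynin}. Since $JN^2\le N^3$, we can fix matrices that satisfy this norm bound and contract no distance in $X$. Each dataset $\{(G_lx_i,y_i)\}_i$ then has Lipschitz constant at most $1$. By Proposition~\ref{prop:core} with $\gamma=K=1$, it has a representation $f_l$ with $3N$ neurons and $\Lip(f_l)\le\Lambda_0\coloneqq(C\log N)^C$. The network $f(x)=J^{-1}\sum_lf_l(G_lx)$ represents $(X,Y)$ with at most $P$ neurons, and
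\[
|f(x)-f(x')|\le\frac{\Lambda_0}{J}\sum_{l=1}^J\|G_l(x-x')\|\le\frac{\Lambda_0\|G\|}{\sqrt J}\|x-x'\|\le C\Lambda_0\kappa\,\|x-x'\|.\qedhere
\]
\end{proof}

\subsection{Datasets that need many neurons}
Let $n\ge1$ and $d_0=\min\{n,d\}$. Let $e_1,\dots,e_n$ run cyclically through the first $d_0$ standard basis vectors of $\R^d$. For $R\ge3$, put $r_i=\frac14R^{2^i-2^n}$ and consider the $3n$ labelled points
\begin{equation}\label{eq:hard}
(r_ie_i,\,0),\qquad(2r_ie_i,\,r_i),\qquad(3r_ie_i,\,0),\qquad i=1,\dots,n .
\end{equation}
The intervals $[r_i,3r_i]$ are disjoint, so the labels are values of a $1$-Lipschitz radial function. The Lipschitz constant of the dataset is $1$.

\begin{prop}\label{prop:lower}
Let $P\ge n$ and $\Lambda\ge1$. Suppose that, for arbitrarily large $R$, the dataset \eqref{eq:hard} is interpolated by a function that is $\Lambda$-Lipschitz on the unit ball and is the sum of an affine function and a network with $P$ neurons. Then
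\[
\Lambda\log2\Lambda\ge c\sqrt{nd_0/P}.
\]
\end{prop}

\begin{proof}
See Section~\ref{sec:proof}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:dim}]
Take $n=\lfloor N/3\rfloor$, and complete \eqref{eq:hard} with at most two further samples of the radial function. Proposition~\ref{prop:lower} applies to every $\Lambda>\Lambda(N,d,P)$. Since $nd_0\ge ND/25$ and $\Lambda\ge1$, we get $\Lambda\log2\Lambda\ge c\kappa$. Hence either $\Lambda\ge\kappa$ or $\Lambda\ge c\kappa/\log2\kappa$.
\end{proof}

\section{Technical proofs}\label{sec:proof}

Let $m\ge3$ be odd. We use the probability density $\beta$ and the $C^1$ vector fields $\Psi$ and $\Psi_r$ defined by
\[
\beta(y)=\frac{(m+2)(m+4)}{8|B_1|}\,(1-\|y\|^2)_+^2,\qquad\Psi(y)=y\,\beta(y),\qquad\Psi_r(y)=r^{-m}\Psi(y/r).
\]
For a vector field $v$ we write $v*\Psi_r(x)=\int\ip{v(x-y)}{\Psi_r(y)}\,dy$. It matters for Theorem~\ref{thm:dim} that the constant in the next lemma is polynomial in $m$.

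\begin{lem}\label{lem:ridge}
Let $v\in L^2(\R^m;\R^m)$ have compact support, and let $r>0$. There are functions $g_\theta\in H^2(\R)$, supported within distance $r$ of $\ip\theta{\supp v}$, such that $v*\Psi_r(x)=\E_\theta\,g_\theta(\ip\theta x)$ for all $x$ and
\[
\E_\theta\|g_\theta^{(l)}\|_{L^2}^2\le Cm^5\,r^{1-2l}\,\frac{\|v\|_{L^2}^2}{|B_r|},\qquad l=0,1,2 .
\]
\end{lem}

\begin{proof}
By dilation we take $r=1$. Let $G=v*\Psi$ and $\widehat G(\xi)=\int G(x)e^{-i\ip\xi x}dx$. Since $|\widehat G|\le\|\widehat v\|\|\widehat\Psi\|$ pointwise, $\widehat G$ is integrable. Define
\[
\widehat{g_\theta}(t)=c_m\,t^{m-1}\widehat G(t\theta),\qquad c_m=\tfrac12(2\pi)^{1-m}m|B_1|.
\]
As $m-1$ is even, Fourier inversion in polar coordinates gives $G(x)=\E_\theta g_\theta(\ip\theta x)$. The function $t\mapsto\widehat G(t\theta)$ is the Fourier transform of the image of $G\,dx$ under $\ip\theta\cdot$. Thus $g_\theta$ is a multiple of the derivative of order $m-1$ of this image, which gives the claim on the support.

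Plancherel's identity, in dimensions $1$ and $m$, yields
\[
\E_\theta\|g_\theta^{(l)}\|_{L^2}^2=\frac{c_m}{(2\pi)^m}\int\|\xi\|^{m-1+2l}|\widehat G(\xi)|^2d\xi\le c_m\|v\|_{L^2}^2\,\sup_\xi\|\xi\|^{m-1+2l}\|\widehat\Psi(\xi)\|^2 .
\]
Put $\mu=m/2+2$ and $t=\|\xi\|$. Then $\widehat\beta(\xi)=\Gamma(\mu+1)(2/t)^\mu J_\mu(t)$, where $J_\mu$ is the Bessel function \cite[Ch.~IV]{SW}. Since $\widehat\Psi=i\nabla\widehat\beta$ and $(t^{-\mu}J_\mu)'=-t^{-\mu}J_{\mu+1}$, we have $\|\widehat\Psi(\xi)\|=\Gamma(\mu+1)(2/t)^\mu|J_{\mu+1}(t)|$. Using $|B_1|=\pi^{m/2}/\Gamma(m/2+1)$, we obtain
\[
c_m|B_1|\,t^{m-1+2l}\|\widehat\Psi(\xi)\|^2=\pi m(m+2)^2(m+4)^2\;t^{2l-5}J_{\mu+1}(t)^2 .
\]
Finally, $|J_{\mu+1}(t)|\le\min\{1,t^{\mu+1}\}$ implies $t^{2l-5}J_{\mu+1}(t)^2\le1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relaxed}]
Write $d_{ij}=\|x_i-x_j\|$ and $d_X(z)=\dist(z,X)$.

\medskip
\noindent\textbf{Step 1} (An extension that varies only at the scales of the data).
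Define
\[
L_i=\bigcup_{j\ne i}\Big[\frac{\gamma\, d_{ij}}{1+2\gamma},\,d_{ij}\Big],\qquad
h_i(t)=(1+2\gamma)\,|L_i\cap[0,t]|,\qquad
\phi(z)=\min_i\big(y_i+h_i(\|z-x_i\|)\big).
\]
The functions $h_i$ and $\phi$ are $(1+2\gamma)$-Lipschitz, and $1+2\gamma\le3$. Since $h_i(d_{ij})\ge(1+\gamma)d_{ij}$, we have $\phi(x_j)=y_j$. Outside a bounded set, $\phi$ equals a constant $\phi_\infty$. Let $A$ be the compact set of points near which $\phi$ is not constant.

Let $z\in A$, and let $x_p$ be a nearest feature. Some index $i$ attaining the minimum in $\phi(z)$ has $\|z-x_i\|\in L_i$, since otherwise $\phi$ would be constant near $z$. For this index,
\[
y_i+(1+\gamma)d_{ip}-3d_X(z)\le\phi(z)\le y_p+3d_X(z).
\]
As $y_p-y_i\le d_{ip}$, we get $d_{ip}\le6d_X(z)/\gamma$, and then $\|z-x_i\|\le7d_X(z)/\gamma$. In particular $d_X(z)>0$, because $0\notin L_i$. By the definition of $L_i$, some $j$ satisfies $d_X(z)\le d_{ij}\le21d_X(z)/\gamma^2$. Hence one of $x_i,x_j$ is a feature $x'$ with
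\begin{equation}\label{eq:neighbour}
d_X(z)/2\le\|x'-x_p\|\le27\,d_X(z)/\gamma^2 .
\end{equation}

\medskip
\noindent\textbf{Step 2} (Counting over all scales).
Let $A_k=\{z\in A:2^k\le d_X(z)<2^{k+1}\}$. We call $k\in\mathbb Z$ a \emph{level} if $A_k\ne\emptyset$. There are finitely many levels. We claim that there are sets $Z_k\subset X$, of cardinalities $n_k$, such that
\begin{equation}\label{eq:nets}
\sum_kn_k\lesssim N,\qquad\dist(z,Z_k)\le(1+1/m)\,d_X(z)\quad\text{for }z\in A_k .
\end{equation}
Order the features so that each is farthest from its predecessors \cite{Gonzalez}. Let $\ell_i$ be the distance from $x_i$ to its predecessors, with $\ell_1=\infty$. The points of $X(t)=\{x_i:\ell_i>t\}$ are more than $t$ apart, and every feature is within $t$ of $X(t)$. Put $t_k=2^k/(8m)$ and $s_k=55\cdot2^k/\gamma^2$. Let $Z_k$ consist of the points of $X(t_k)$ that have a \emph{companion}, meaning another point of $X(t_k)$ within distance $s_k$.

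If $z\in A_k$, choose points of $X(t_k)$ within $t_k$ of $x_p$ and of $x'$. By \eqref{eq:neighbour} they are distinct and at most $s_k$ apart. Hence $\dist(z,Z_k)\le d_X(z)+t_k$, which gives the second part of \eqref{eq:nets}.

The points of $Z_k\cap X(2s_k)$ have distinct companions, and these lie outside $X(2s_k)$. Therefore $n_k\le2\,|\{i:t_k<\ell_i\le2s_k\}|$. Each $i$ is counted for at most $1+\log_2(880m/\gamma^2)$ values of $k$, which proves the first part.

\medskip
\noindent\textbf{Step 3} (The function $F$).
Let $\phi_r(x)=\int\phi(x-ry)\beta(y)\,dy$. Then $\partial_r\phi_r=-\nabla\phi*\Psi_r$ and $\phi_r\to\phi_\infty$ as $r\to\infty$. Thus $\phi_s=\phi_\infty+\int_s^\infty\nabla\phi*\Psi_r\,dr$ for $s\ge0$. We truncate this formula and set
\[
F=\phi_\infty+\int_0^\infty\big(\one_{\{d_X\le Kr\}}\nabla\phi\big)*\Psi_r\,dr .
\]
The integrand vanishes for small $r$, and its $C^1$ norm is $\mathcal O(r^{-m})$ for large $r$. Hence $F\in C^1$. On the ball $x_i+B_r$ we have $d_X\le Kr$, so $F(x_i)=\phi(x_i)=y_i$.

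Fix $x\notin X$ and put $s=d_X(x)/(K+1)$. For $r<s$, the truncated field vanishes on $x+B_r$. Therefore
\[
\nabla F(x)=\nabla\phi_s(x)-\int_s^\infty\nabla\big[(\one_{\{d_X>Kr\}}\nabla\phi)*\Psi_r\big](x)\,dr .
\]
If $d_X(x-ry)>Kr$, then $\|y\|>K-d_X(x)/r$. Let $a(r)$ be the proportion of $B_1$ on which the last inequality holds. Since $|B_1|\sup\|D\Psi\|\le Cm^2$,
\[
\|\nabla F(x)\|\le(1+2\gamma)\Big(1+Cm^2\int_s^\infty a(r)\,\frac{dr}r\Big).
\]
We have $a(r)\le\min\{1,m\,d_X(x)/r\}$, and $a(r)=0$ when $(K-1)r\ge d_X(x)$. The integral is at most $3m$ if $K<2$, and at most $\log\frac{K+1}{K-1}\le4/K$ if $K\ge2$. This proves (1).

\medskip
\noindent\textbf{Step 4} (Ridge profiles).
Put $v_{k,r}=\one_{A_k\cap\{d_X\le Kr\}}\nabla\phi$. This field vanishes for $r<2^k/K$. By \eqref{eq:nets}, it is supported in $n_k$ balls of radius $(1+1/m)\min\{Kr,2^{k+1}\}$ centred on $Z_k$. Since $(1+1/m)^m\le e$ and $m\ge3$,
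\[
\frac{\|v_{k,r}\|_{L^2}^2}{|B_r|}\le9e\,n_k\min\{K,2^{k+1}/r\}^m\lesssim n_k\,(2^k/r)^3 .
\]
Let $g_{k,r,\theta}$ be given by Lemma~\ref{lem:ridge}, and set $p_{k,\theta}=\int_{2^k/K}^\infty g_{k,r,\theta}'\,dr$. We claim that $p_{k,\theta}\in H^1(\R)$ for almost every $\theta$ and that, for all $x,z\in\R^m$,
\begin{gather}
\E_\theta\int_\R(1+|p_{k,\theta}|)\,|p_{k,\theta}'|\lesssim n_k,\qquad\E_\theta\|p_{k,\theta}\|_{L^\infty}\lesssim\sqrt{n_k},\label{eq:pa}\\
\E_\theta|p_{k,\theta}(\ip\theta x)|\lesssim n_k\sqrt{\frac{2^k}{\dist(x,Z_k)}},\qquad
\E_\theta\Big|\int_{\ip\theta z}^{\ip\theta x}|p_{k,\theta}'|\Big|\lesssim\sqrt{\frac{n_k\|x-z\|}{2^k}}.\label{eq:pb}
\end{gather}
These bounds are unchanged when the space and $\phi$ are dilated by the same factor. We thus take $k=0$, and write $n=n_0$ and $g_r=g_{0,r,\theta}$. Lemma~\ref{lem:ridge} gives
\[
\E_\theta\|g_r'\|_{L^2}^2\lesssim nr^{-4},\qquad\E_\theta\|g_r''\|_{L^2}^2\lesssim nr^{-6},\qquad\E_\theta\|g_r'\|_{L^\infty}^2\lesssim nr^{-5},
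\]
where the last bound uses $\|u\|_{L^\infty}^2\le\|u\|_{L^2}\|u'\|_{L^2}$. The support of $g_r$ lies within $3Kr$ of $\ip\theta{Z_0}$. It has length $\lesssim nr$, and it contains $\ip\theta x$ with probability $\lesssim nr/\dist(x,Z_0)$. By Cauchy--Schwarz,
\[
\E_\theta\|g_r''\|_{L^1}\lesssim nr^{-5/2},\qquad\E_\theta|g_r'(\ip\theta x)|\lesssim nr^{-2}\dist(x,Z_0)^{-1/2}.
\]
Now integrate over $r\ge1/K$, using Minkowski's inequality. This gives the second bound in \eqref{eq:pa} and the first in \eqref{eq:pb}. It also shows that $\E_\theta\|p_{0,\theta}\|_{L^2}^2$, $\E_\theta\|p_{0,\theta}'\|_{L^2}^2$ and $\E_\theta\|p_{0,\theta}'\|_{L^1}$ are all $\lesssim n$. The other two bounds follow by Cauchy--Schwarz. The bound on $\|g_r'\|_{L^\infty}$ justifies differentiation under the integrals, and we obtain
\begin{equation}\label{eq:gradF}
\nabla F(x)=\sum_k\E_\theta\,\theta\,p_{k,\theta}(\ip\theta x).
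\end{equation}

\medskip
\noindent\textbf{Step 5} (From profiles to ramps).
Let $\mathcal A$ be the set of all $\alpha=(k,\theta,s,I)$ such that $I$ is a connected component of $\{p_{k,\theta}>s\}$ with $s>0$, or of $\{p_{k,\theta}<s\}$ with $s<0$. These components are bounded open intervals, because $p_{k,\theta}$ is continuous and tends to zero at infinity. They can be enumerated measurably through the rationals they contain. Define
\[
\int u\,d\nu=\sum_k\E_\theta\int_\R(1+|s|)\sum_Iu(k,\theta,s,I)\,ds,\qquad w_\alpha=\frac{\operatorname{sign}s}{1+|s|}.
\]
The layer-cake formula turns \eqref{eq:gradF} into the identity in (2). For given $k,\theta,s$, the left endpoints of the intervals are distinct solutions of $p_{k,\theta}=s$. The one-dimensional area formula, \eqref{eq:pa} and \eqref{eq:nets} give
\[
\nu(\mathcal A)\le\sum_k\E_\theta\int_\R(1+|p_{k,\theta}|)|p_{k,\theta}'|\lesssim N .
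\]
This proves (2).

Let $\nu_k$ be the part of $\nu$ at level $k$. By Jensen's inequality, \eqref{eq:pa} and \eqref{eq:pb},
\begin{equation}\label{eq:V1}
\int w^2\chi(x)\,d\nu_k=\E_\theta\log\big(1+|p_{k,\theta}(\ip\theta x)|\big)\lesssim\min\Big\{\log N,\ n_k\sqrt{2^k/\dist(x,Z_k)}\Big\}.
\end{equation}
An interval containing exactly one of $\ip\theta x$ and $\ip\theta z$ has an endpoint in the closed segment between them. For fixed $s$, a point is an endpoint of at most two intervals. The area formula and \eqref{eq:pb} therefore give
\begin{equation}\label{eq:V2}
\int w^2(\chi(x)-\chi(z))^2\,d\nu_k\lesssim\sqrt{N\|x-z\|/2^k}.
\end{equation}

\medskip
\noindent\textbf{Step 6} (Reference points).
Let $\mathcal Z=\{(u,k):k\text{ is a level},\ u\in Z_k\}$, and put
\[
Q=\big\lceil200m|\mathcal Z|\log(3|\mathcal Z|)/N\big\rceil\lesssim\log N .
\]
For $(u,l)\in\mathcal Z$, consider the levels $k\ge l$ with $\dist(u,Z_k)\le2N^22^k$. If there are at least $Q$ of them, keep the $Q$ smallest and pair each with a point of $Z_k$ nearest to $u$. We call this $Q$-element subset of $\mathcal Z$ the \emph{list} of $(u,l)$.

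Some set $\mathcal Z'\subset\mathcal Z$ of at most $N/(100m)$ elements meets every list. Indeed, if there is no list we take $\mathcal Z'=\emptyset$. Otherwise $Q\le|\mathcal Z|$, and we draw $\lceil|\mathcal Z|\log(3|\mathcal Z|)/Q\rceil\le N/(100m)$ independent uniform elements. They miss a given list with probability at most $1/(3|\mathcal Z|)$, and there are at most $|\mathcal Z|$ lists.

Put $\Delta=\lceil\log_2(3N^3)\rceil$. Let $\mathcal R$ consist of the functions
\[
\zeta(\alpha)=\chi_\alpha(z)\,\one\{\text{the level of $\alpha$ is at least }k_*+\Delta\},\qquad(z,k_*)\in\mathcal Z' .
\]
Fix $x$, and call a level $k$ \emph{near} if $\dist(x,Z_k)\le N^22^k$. By \eqref{eq:V1} and \eqref{eq:nets}, each near level contributes $\lesssim\log N$ to $\int w^2\chi(x)\,d\nu$, and all other levels together contribute $\lesssim1$. If fewer than $Q$ levels are near, (3) holds with $\zeta=0$.

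Otherwise let $l$ be the smallest near level, and choose $u\in Z_l$ with $\|x-u\|\le N^22^l$. Every near level $k$ satisfies $\dist(u,Z_k)\le2N^22^k$. Hence $(u,l)$ has a list, and this list contains some $(z,k_*)\in\mathcal Z'$. Take the corresponding $\zeta$. At most $Q+\Delta$ near levels are smaller than $k_*+\Delta$, so the levels below $k_*+\Delta$ contribute $\lesssim\log^2N$ to the integral in (3). Also
\[
\|x-z\|\le3N^22^{k_*}\le2^{k_*+\Delta}/N .
\]
By \eqref{eq:V2}, the remaining levels contribute a geometric series with sum $\lesssim1$. This proves (3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
We let $R\to\infty$ along a sequence and suppress the dependence on $R$. We pass to subsequences whenever needed, so that the quantities below converge, possibly to $\pm\infty$. A bar denotes a limit.

\medskip
\noindent\textbf{Step 1} (Each scale has its own neurons).
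Merge the neurons that share a hyperplane, and absorb into the affine part those that are affine on the open unit ball. On this ball the interpolant becomes
\[
f(x)=\text{affine}+\sum_{j=1}^P\omega_j\sigma(\ip{a_j}x+b_j),\qquad\|a_j\|=1,
\]
where we pad with zero coefficients. Across a generic point of the $j$-th hyperplane the gradient jumps by $\omega_ja_j$, so $|\omega_j|\le2\Lambda$, as in \cite{Shmalo}. We use this formula on all of $\R^d$, where $\|\nabla f\|\le(2P+1)\Lambda$.

Let $J_i$ be the set of $j$ for which $b_j/r_i$ has a finite nonzero limit $\beta_j$. The sets $J_i$ are disjoint. Define
\[
f_i(u)=\sum_{j\in J_i}\bar\omega_j\Big[\sigma(\ip{\bar a_j}u+\beta_j)-\one_{\{\beta_j>0\}}(\ip{\bar a_j}u+\beta_j)\Big],\qquad h_i(u)=f_i(u)-2f_i(2u)+f_i(3u).
\]
The data give $f(r_ie_i)-2f(2r_ie_i)+f(3r_ie_i)=-2r_i$. Divide by $r_i$ and pass to the limit. A neuron with $|b_j|/r_i\to\infty$ is eventually affine on the segment. A neuron with $b_j/r_i\to0$ becomes linear along the ray. Neither contributes, and so
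\begin{equation}\label{eq:signal}
h_i(e_i)=-2 .
\end{equation}

For $S\subset\{1,\dots,n\}$, let $\Pi_S$ be the orthogonal projection onto $\{a_j:j\in J_i,\ i\in S\}^\perp$, and let $W_S$ be the range of $\bar\Pi_S$. These subspaces decrease as $S$ grows, and $\operatorname{codim}W_S\le\sum_{i\in S}|J_i|$. Each basis vector occurs at most $2n/d_0$ times among the $e_i$. Taking a trace,
\begin{equation}\label{eq:trace}
\sum_{i=1}^n\|e_i-\bar\Pi_Se_i\|^2\le\frac{2n}{d_0}\sum_{i\in S}|J_i| .
\end{equation}
Let $L_i(S)$ be the Lipschitz constant of $f_i$ on $W_{S\setminus\{i\}}\cap B_3$. It measures how steep the group $J_i$ can be made without disturbing the other groups in $S$.

\medskip
\noindent\textbf{Step 2} (Double resonances are rare).
Neurons outside the selected groups may cancel this slope. We first isolate the cases in which we cannot control them. Put $\tau_j(S)=\|\Pi_Sa_j\|$, which is nonincreasing in $S$. Write $u\asymp v$ if $u/v$ has a finite positive limit. Call $i\in S$ \emph{bad for $S$} if there are a neuron $j$ and $k,l\in S$ with $i<k<l$ such that
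\begin{equation}\label{eq:bad}
\tau_j(S\setminus\{k,l\})\asymp r_i/r_k,\qquad\tau_j(S\setminus\{l\})\asymp r_i/r_l .
\end{equation}
Otherwise $i$ is \emph{good for $S$}.

Let $S_q$ contain each index independently with probability $q\le1/2$. Fix $j$. The exponents $2^k-2^i$, for $i<k$, are all distinct. Hence, in \eqref{eq:bad}, the set $S'=S\setminus\{k,l\}$ determines $(i,k)$ through the first relation, and then $l$ through the second. The map $(S,i,k,l)\mapsto S'$ is thus injective. Since $\Prob(S_q=S)\le4q^2\,\Prob(S_q=S')$, summing over $S'$ and $j$ gives
\begin{equation}\label{eq:fewbad}
\E\,\big|\{i\in S_q:i\text{ is bad for }S_q\}\big|\le4Pq^2 .
\end{equation}

\medskip
\noindent\textbf{Step 3} (Slopes add in squares).
We prove that, for every nonempty $S$,
\begin{equation}\label{eq:bessel}
\sum_{i\in S\text{ good for }S}L_i(S)^2\le64\Lambda^2 .
\end{equation}
No kink hyperplane of $f_i$ contains the origin. For each $i\in S$ we can thus choose $u_i\in W_{S\setminus\{i\}}\cap B_3$, on none of these hyperplanes, such that
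\[
v_i\coloneqq\bar\Pi_{S\setminus\{i\}}\nabla f_i(u_i)\qquad\text{satisfies}\qquad\|v_i\|=L_i(S).
\]
Choose $t\in(0,1)$ with $t\,|\ip{\bar a_j}{u_i}|<|\beta_j|$ for all $i\in S$ and $j\in J_i$. Write $S_{<k}=\{i\in S:i<k\}$. Let $(g_k)_{k\in S}$ be independent standard Gaussian vectors. For $\xi\in\{0,t,1\}^S$ and $\eta>0$, set
\[
x(\xi)=\sum_{k\in S}r_k\big(\xi_k\,\Pi_{S\setminus\{k\}}u_k+\eta\,\Pi_{S_{<k}}g_k\big),\qquad
\Gamma(\xi)=\lim_{\eta\to0}\lim_{R\to\infty}\E_g\nabla f(x(\xi)).
\]
The vector $x(\xi)$ has a density because $\Pi_\emptyset$ is the identity. The limits exist along subsequences because $\nabla f$ is uniformly bounded. Since $r_n=1/4$ and $r_k\to0$ for $k<n$, the probability that $x(\xi)$ leaves the open unit ball tends to zero in this iterated limit. Hence $\|\Gamma(\xi)\|\le\Lambda$. Define
\[
\Delta_i(\xi)=\bar\Pi_{S\setminus\{i\}}\big(\Gamma(\xi)|_{\xi_i=1}-\Gamma(\xi)|_{\xi_i=t}\big).
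\]

For $p\in(0,1]$, let $\E_p$ denote expectation over independent $\xi_k$ that equal $0,t,1$ with probabilities $1-p,\,p/2,\,p/2$. The functions $(\one_{\{\xi_i=1\}}-\one_{\{\xi_i=t\}})/\sqrt p$ are orthonormal. Bessel's inequality, applied to $\Gamma$, gives
\begin{equation}\label{eq:bessel2}
\sum_{i\in S}\|\E_p\Delta_i\|^2\le4\Lambda^2/p .
\end{equation}

We now compute $\Delta_i$ for a good index $i$. The affine part of $f$ cancels, and only neurons with $\bar\Pi_{S\setminus\{i\}}\bar a_j\ne0$ contribute. Fix such a neuron. Its term in $\E_g\nabla f(x(\xi))$ is $\omega_ja_j\,\Phi_{\mathcal N}(z(\xi)/(\eta s))$, where $\Phi_{\mathcal N}$ is the normal distribution function and
\[
z(\xi)=\frac{b_j}{r_i}+\sum_{k\in S}c_k\xi_k,\qquad
c_k=\frac{r_k}{r_i}\ip{a_j}{\Pi_{S\setminus\{k\}}u_k},\qquad
s^2=\sum_{k\in S}\Big(\frac{r_k}{r_i}\Big)^2\tau_j(S_{<k})^2 .
\]
We have $s\ge\tau_j(S_{<i})\ge\tau_j(S\setminus\{i\})$, so $\bar s>0$. If $\bar s=\infty$, the neuron contributes nothing to $\Delta_i$, because $|c_i|\le3$. Assume $\bar s<\infty$. Then
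\begin{equation}\label{eq:sandwich}
\frac{|c_k|}{3}\le\frac{r_k}{r_i}\,\tau_j(S\setminus\{k\})\le\frac{r_k}{r_i}\,\tau_j(S_{<k})\le s,
\end{equation}
so every $\bar c_k$ is finite. Also $\bar c_k=0$ for $k<i$, and $\bar c_i=\ip{\bar a_j}{u_i}$. Let $\mathsf H$ be the Heaviside function with $\mathsf H(0)=1/2$. The contribution of the neuron to $\Delta_i$ is $\bar\omega_j\bar\Pi_{S\setminus\{i\}}\bar a_j$ times a scalar, and there are three cases.
\begin{enumerate}
\item[(a)] If $|b_j|/r_i\to\infty$, the scalar is $0$.
\item[(b)] If $j\in J_i$, then $c_k=0$ for $k\ne i$. By the choice of $t$, the scalar is $\mathsf H(\bar c_i+\beta_j)-\mathsf H(\beta_j)$. All neurons of $J_i$ have $\bar s<\infty$, since $\tau_j(S_{<k})=0$ for $k>i$. Their contributions therefore add up to $v_i$.
\item[(c)] If $b_j/r_i\to0$, the scalar is $\mathsf H(\bar c_i+y)-\mathsf H(t\bar c_i+y)$, where $y=\sum_{k>i}\bar c_k\xi_k$. It vanishes when $y=0$.
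\end{enumerate}
In case (c), suppose that $\bar c_k$ and $\bar c_l$ are both nonzero, with $i<k<l$. Then \eqref{eq:sandwich}, applied to $k$ and to $l$, and the inclusions $S_{<k}\subset S\setminus\{k,l\}\subset S\setminus\{k\}$ give \eqref{eq:bad}. This is impossible because $i$ is good. So the scalar is either identically zero, or a function of a single $\xi_k$ that vanishes at $\xi_k=0$. In both cases its expectation is proportional to $p$.

It follows that $\E_p\Delta_i=v_i+p\,v_i'$ for a vector $v_i'$ independent of $p$. Thus $v_i=2\,\E_{1/2}\Delta_i-\E_1\Delta_i$. By \eqref{eq:bessel2}, the sum of $\|v_i\|^2$ over the good indices is at most $(2\sqrt8+2)^2\Lambda^2\le64\Lambda^2$. This is \eqref{eq:bessel}.

\medskip
\noindent\textbf{Step 4} (Increasing the density).
For any $i$, say that $i$ is good for $S$ if it is good for $S\cup\{i\}$, and bad otherwise. This property and $L_i(S)$ depend only on $S\setminus\{i\}$. For $S=S_q$ they are therefore independent of the event $i\in S_q$, and \eqref{eq:fewbad} and \eqref{eq:bessel} become
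\begin{equation}\label{eq:avg}
\sum_{i=1}^n\Prob(i\text{ is bad for }S_q)\le4Pq,\qquad
\E\sum_{\substack{1\le i\le n\\ i\text{ good for }S_q}}L_i(S_q)^2\le\frac{64\Lambda^2}{q}.
\end{equation}
Define
\[
U(S)=\sum_{i=1}^n\min\big\{1,\,|h_i(\bar\Pi_{S\setminus\{i\}}e_i)|\big\}.
\]
By \eqref{eq:signal}, $U(\emptyset)=n$. On the unit ball of $W_{S\setminus\{i\}}$, the function $h_i$ is $8L_i(S)$-Lipschitz and bounded by $2L_i(S)$. If $S\subset S'$, the points $\bar\Pi_{S\setminus\{i\}}e_i$ and $\bar\Pi_{S'\setminus\{i\}}e_i$ lie in this ball, at distance at most $\|e_i-\bar\Pi_{S'}e_i\|$ from each other.

Couple the sets $S_q$ so that they increase with $q$. A bad index changes $U$ by at most $1$. For the good indices we use Cauchy--Schwarz, \eqref{eq:avg}, \eqref{eq:trace} and $\E\sum_{i\in S_{2q}}|J_i|\le2qP$. This gives
\[
\E|U(S_q)-U(S_{2q})|\le4Pq+8\sqrt{\frac{64\Lambda^2}{q}}\sqrt{\frac{4nqP}{d_0}}=4Pq+128\Lambda\sqrt{\frac{nP}{d_0}} .
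\]
Put $q_l=2^{-l}d_0/(32P)\le1/32$ for $0\le l\le T$, where $T=\lceil2\log_2(64\Lambda)\rceil$. At the largest density, \eqref{eq:avg} gives
\[
\E\,U(S_{q_0})\le4Pq_0+2\sqrt{64\Lambda^2n/q_0}\le4Pq_0+128\Lambda\sqrt{nP/d_0}.
\]
At the smallest density we use $L_i(\emptyset)\le8\Lambda$, which is \eqref{eq:bessel} for $S=\{i\}$. Together with \eqref{eq:trace}, it gives
\[
\E|U(\emptyset)-U(S_{q_T})|\le64\Lambda\sqrt{2n^2q_TP/d_0}=16\Lambda n\,2^{-T/2}\le n/4 .
\]
We add these bounds and use $\sum_l4Pq_l\le d_0/4\le n/4$. The result is
\[
n=U(\emptyset)\le\frac n2+128(T+1)\,\Lambda\sqrt{\frac{nP}{d_0}} .
\]
Since $T+1\le C\log2\Lambda$, the proposition is proved.
\end{proof}

\section{Conclusion and perspectives}\label{sec:concl}

\textit{Conclusion.} In fixed dimension, the stability that the conjecture of \cite{LZ} would have implied holds at nearly linear width and with a nearly optimal constant. The total variation cannot certify it, since its worst-case order is $N$. In high dimension, a width of order $N$ still suffices for exact representation, but a stable representation can require about $Nd$ neurons.

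\medskip
\textit{Perspectives.} First, we do not know whether the logarithms are needed. In particular, it is open whether $\mathcal O(N)$ neurons give a Lipschitz constant independent of $N$ in a fixed dimension $d\ge2$. We have also not treated the widths $N\le P<3N$.

Second, Proposition~\ref{prop:lower} uses length scales that are extremely far apart, and its compactness argument gives no explicit value of $R$. The trade-off might be better for data whose distances differ only by a factor polynomial in $N$.

Third, our results concern existence. They do not say that the minimizers of \eqref{P0}, or the networks found by gradient descent, have a small Lipschitz constant. The exact dependence of $V(N,d)$ on $d$ also remains to be found.

\end{document}
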